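\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vf}{\mathcal{V}^{\mathrm{fix}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pb}{\bar p}
\newcommand{\ph}{\hat p}
\newcommand{\ep}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\title{Distribution-Free Improper Learning Breaks the $T^{3/4}$ Barrier\\ for Smoothed Online Learning}
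\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Against a smoothed adversary, binary classification and scalar regression can be learned online at essentially their uniform convergence rates. Many learning problems have no uniform convergence and can only be learned improperly. We ask what regret follows from the mere existence of a statistical learner, for an arbitrary bounded loss. Suppose that the learner has excess risk $O(n^{-1/2})$ on $n$ samples. If this guarantee holds on smooth distributions, we show that the worst-case regret against a fixed comparator is $T^{3/4}$ up to logarithmic factors, already for a constant smoothness parameter $\sigma$. Our main result is that if the guarantee holds on all distributions, then the regret against the best comparator in hindsight is at most $T^{5/7}\,\mathrm{polylog}(T/\sigma)$. A guarantee on distributions that the adversary may never play thus improves the regret by a power of the horizon. The proof replaces the Sauer--Shelah lemma, which is unavailable here, with a free energy argument that runs the learner on samples from a Gibbs measure. We extend both results to nonparametric rates. The optimal exponent in the distribution-free case lies between $2/3$ and $5/7$, and we do not determine it.
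\end{abstract}

\section{Introduction}

The difficulty of a learning problem is usually measured in one of two ways. In the statistical model the examples are independent, and one counts how many are needed. In the online model an adversary chooses them, and one measures regret. The second model is far harder, as thresholds on the line already show. Smoothed analysis narrows the gap by requiring each example to have conditional density at most $1/\sigma$ with respect to a base measure \cite{RST11,HRS21}. Block, Dagan, Golowich and Rakhlin \cite{BDGR22} proved that, for real-valued prediction, the regret against such an adversary obeys the classical bound for independent data up to a factor $\mathrm{polylog}(T/\sigma)$.

Their theorem starts from the scale-sensitive VC dimension, and its proof uses a version of the Sauer--Shelah lemma. A learnable problem need not have such a dimension, or any uniform convergence \cite{SSSS10}. It need not have a proper learner either. Multiclass classes \cite{DS14}, adversarially robust classification \cite{MHS19} and partial concept classes \cite{AHHM21} can all require predictions from outside the comparator class. In general we know only that some algorithm achieves excess risk $\ep$ from $m(\ep)$ independent examples. How many rounds does it then take to achieve average regret $\ep$ against a smoothed adversary?

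There is an obvious reduction. An output of the learner is described by $m(\ep)$ examples, each carrying at most $\log(1/\sigma)$ nats relative to the base measure. Exponential weights over the outputs therefore needs about $m(\ep)\log(1/\sigma)/\ep^2$ rounds. For the parametric rate $m(\ep)\asymp\ep^{-2}$ this means regret $T^{3/4}$. Faster rates normally come from comparing near-optimal predictors with one another. An improper learner offers no such comparison, because it need not compete with its own outputs. We show that the obvious reduction is optimal if one uses the guarantee only on smooth distributions, and that it can be beaten otherwise. Table~\ref{tab:results} collects the bounds.

\begin{itemize}
\item In Section~\ref{sec:minimax} we prove our main result. If a problem has distribution-free learners with $m(\ep)=\lceil d\ep^{-r}\rceil$, then $\tO(m(\ep)/\ep^{3/2})$ rounds suffice, with polylogarithmic dependence on $1/\sigma$ (Theorem~\ref{thm:main}). The learners may be improper, and the loss need only be bounded.
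\item In Section~\ref{sec:hedge} we record the exponential weights bound, which needs a guarantee only on smooth distributions (Proposition~\ref{prop:hedge}).
\item In Section~\ref{sec:lower} we show that under this weaker assumption $\widetilde\Omega(m(\ep)/\ep^2)$ rounds can be necessary, even for constant $\sigma$ (Theorem~\ref{thm:lower}). Hence the two assumptions lead to different regret exponents.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Assumption & Upper bound & Lower bound\\
\midrule
VC class \cite{HRS21,BDGR22} & $T^{1/2}$ & $T^{1/2}$\\
Rate $n^{-1/2}$ on all distributions & $T^{5/7}$ (Theorem~\ref{thm:main}) & $T^{2/3}$ (Proposition~\ref{prop:easy})\\
Rate $n^{-1/2}$ on smooth distributions & $T^{3/4}$ (Proposition~\ref{prop:hedge}) & $T^{3/4}$ (Theorem~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{\small Worst-case regret, up to logarithmic factors. The last two rows allow any bounded loss and any improper learner. In the last row the comparator is fixed in advance.}
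\label{tab:results}
\end{table}

Theorem~\ref{thm:main} is nonconstructive, and it leaves a gap between the exponents $2/3$ and $5/7$. Appendix~\ref{app:related} describes earlier work and the sources of the ideas that we use.

\section{Problem Setup and Notation}

\paragraph{Miscellaneous notation.}
We write $\ip pg=\sum_z p(z)g(z)$ and $x_+=\max(x,0)$. Inequalities between functions are pointwise. The sup-norm covering number of $\G$ at scale $s$ is $\cN(\G,s)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tO(\cdot)$ also hides logarithmic factors.

\subsection{Learning problems}
Examples come from a set $\Z$. We take $\Z$ to be finite to avoid questions of measurability; the regret bounds do not depend on its size. We identify a decision with its vector of expected losses. A \emph{learning problem} is then a pair $\emptyset\ne\U\subset\D\subset[0,1]^{\Z}$. The convex compact set $\D$ contains the randomized decisions, and $\U$ contains the comparators. In supervised learning, $z=(x,y)$, the set $\U$ is the loss class of the hypotheses, and $\D$ comes from all randomized predictors.

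\begin{definition}
A \emph{learner with $m$ samples} is a map $A:\Z^m\to\D$. It has \emph{accuracy} $\ep$ on a distribution $p$ if
\[
\E_{S\sim p^m}\ip p{A(S)}\le\inf_{u\in\U}\ip pu+\ep .
\]
For $d,r\ge1$, the problem is \emph{$(d,r)$-learnable} on a family of distributions if, for every $\ep\in(0,1]$, some learner with $\lceil d\ep^{-r}\rceil$ samples has accuracy $\ep$ on the whole family.
\end{definition}

\subsection{Smoothed online learning}
Fix a known distribution $\mu$ on $\Z$. A distribution $p$ is \emph{$\sigma$-smooth} if $p\le\mu/\sigma$. In each of $T\ge2$ rounds, the online learner chooses $g_t\in\D$ and the adversary chooses a $\sigma$-smooth $p_t$, both as functions of the history. Then $z_t\sim p_t$ is revealed and the learner pays $g_t(z_t)$.

This model covers smooth covariates with adversarial labels from a finite set $\mathcal Y$, since the pair is then $\sigma/|\mathcal Y|$-smooth. It covers an unconstrained adversary by taking $\mu$ uniform and $\sigma=1/|\Z|$.

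\subsection{Two notions of regret}
With infima over online learners and outer suprema over smooth adversaries, define
\[
\V_T(\sigma)=\inf\sup\ \E\sup_{u\in\U}\sum_{t=1}^T(g_t-u)(z_t),
\qquad
\Vf_T(\sigma)=\inf\sup\ \sup_{u\in\U}\E\sum_{t=1}^T(g_t-u)(z_t).
\]
Clearly $\Vf_T\le\V_T$. Our main upper bound is for the larger quantity, and our lower bounds are for the smaller one. Throughout,
\[
\pb=\frac1T\sum_{t=1}^Tp_t,\qquad \ph=\frac1T\sum_{t=1}^T\delta_{z_t}.
\]

\section{Minimax Value}\label{sec:minimax}

\begin{theorem}\label{thm:main}
For every $r\ge1$ there is a constant $C$ with the following property. If a problem is $(d,r)$-learnable on all distributions, then for every $\mu$ and $\sigma$,
\[
\V_T(\sigma)\le C\log^C(2T/\sigma)\cdot T\Big(\frac dT\Big)^{\frac1{r+3/2}} .
\]
In particular, excess risk $O(\sqrt{d/n})$ implies $\V_T(\sigma)=\tO(d^{2/7}T^{5/7})$.
\end{theorem}

Minimax duality and a coupling reduce the theorem to a law of large numbers for optimal values. It holds for every process on a small domain.

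\begin{proposition}\label{prop:lln}
For every $r\ge1$ there is a constant $C$ with the following property. Let $|\Z|=N$ and $L=\lceil100\log(NT)\rceil$, and suppose that the problem is $(d,r)$-learnable on all distributions. Let $\alpha\in(0,1]$ satisfy
\begin{equation}\label{eq:horizon}
T\ge L^C\,d\,\alpha^{-r-3/2}.
\end{equation}
For any process $z_1,\dots,z_T$ with conditional laws $p_t$, with probability at least $1-1/T$ there is a $g\in\D$ with
\[
\ip\pb g\le\inf_{u\in\U}\ip\ph u+3\alpha .
\]
Moreover, $g$ is an output of one of at most $L$ of the given learners. These are fixed in advance, and each uses at most $T$ samples.
\end{proposition}

We describe the idea here and give the proofs in Appendix~\ref{app:minimax}. The measures $\pb$ and $\ph$ agree on a function with description length $b$ and variance $v$ up to about $\sqrt{bv/T}$. The learner's outputs have $b\approx m$ and may have $v\approx1$, which is the source of $T^{3/4}$. To do better, we approximate the best comparator from below by other functions, halving the error at each level.

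At accuracy $\ep$ we draw $K\approx m/\ep$ points from $\pb$ and tilt their joint law towards samples that some comparator fits well. We then run the learner on the empirical distribution of these points. This is where we need a distribution-free guarantee. The choice of $K$ ensures that memorizing training points is worth only $\ep$.

Given the other points, each point of this Gibbs sample follows $\pb$ with some mass removed. A bound on the free energy shows that the removed mass is about $\sqrt\ep$ once $T\gtrsim K/\sqrt\ep$. After conditioning on part of the sample, $m$ further points predict the removed set with advantage only $\sqrt{m/K}\approx\sqrt\ep$. The product of these two errors is $\ep$. It follows that the marginal cost of fitting one more point, corrected by an average of the learner's outputs, approximates the comparator to within about $\ep$. The approximations have sup-norm entropy $\tO(m/(s\sqrt\ep))$ at scale $s$, and chaining finishes the proof.

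\section{Exponential Weights and Learners for Smooth Distributions}\label{sec:hedge}

The adversary only plays smooth distributions, so it is natural to ask the statistical learner to handle only these. A standard PAC-Bayesian argument gives the following baseline.

\begin{proposition}\label{prop:hedge}
If a learner with $m$ samples has accuracy $\ep$ on all $\sigma$-smooth distributions, then $\Vf_T(\sigma)\le\ep T+\sqrt{2Tm\log(1/\sigma)}$. In particular, $(d,r)$-learnability on these distributions implies
\[
\Vf_T(\sigma)\lesssim T\big(d\log(e/\sigma)/T\big)^{\frac1{r+2}} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:hedge}.

\section{Lower Bounds}\label{sec:lower}

The exponent in Proposition~\ref{prop:hedge} is optimal. This remains so when the adversary has bounded density and the statistical learner tolerates superpolynomially large densities.

\begin{theorem}\label{thm:lower}
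There are absolute constants $\sigma_0,d_0>0$ such that the following holds for every $r\ge2$ and all sufficiently large $T$. There are a base measure and a problem that is $(d_0,r)$-learnable on the $e^{-\log^2T}$-smooth distributions, for which
\[
\Vf_T(\sigma_0)\gtrsim T^{1-\frac1{r+2}}/\log^2T .
\]
\end{theorem}

The example consists of large-margin halfspaces with a weak benchmark. Averaging the training examples predicts with a small advantage under every smooth distribution that respects the margin. An adaptive adversary can cancel this advantage for almost as many rounds as there are dimensions. In particular, no proof of Theorem~\ref{thm:main} can use the statistical guarantee on smooth distributions alone.

Finally, an elementary example limits how far Theorem~\ref{thm:main} could be improved.

\begin{proposition}\label{prop:easy}
For every $r\ge2$ and all sufficiently large $T$, there are a base measure and a problem that is $(d_0,r)$-learnable on all distributions, for which $\Vf_T(1/4)\gtrsim T^{1-\frac1{r+1}}$.
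\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\appendix

\section{Related Work}\label{app:related}

\textbf{Smoothed Online Learning.} The model goes back to \cite{RST11}. Minimax rates for binary and real-valued classes appear in \cite{HRS21,BDGR22}, and oracle-efficient algorithms in \cite{BDGR22,HHSY22}. Later work removes knowledge of $\mu$ \cite{Bla25,VBRS26} and characterizes the constraints under which all VC classes are learnable \cite{BSR26}. These regret bounds are stated in terms of a combinatorial dimension or a Rademacher complexity. Raman, Subedi and Tewari \cite{RST24} show that batch learnability does not imply smoothed online learnability when labels are chosen adversarially from an infinite set. This is consistent with our results, in which the whole example is smooth.

\textbf{Learning Without Uniform Convergence.} Running a learner on an empirical distribution is a device of \cite{SSSS10}. Using its outputs as a cover appears in \cite{HKLM22}, and combining them by minimax and sparsification appears in \cite{MY16}. The closest precedent for our separation concerns boosting. Blanc, Hayderi, Koch and Tan \cite{BHKT24} show that a weak learner with advantage $\gamma$ on smooth distributions can require a sample overhead of $\widetilde\Omega(1/\gamma^2)$, whereas $O(1/\gamma)$ suffices for a distribution-free weak learner. The latter bound goes through the VC dimension.

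\textbf{Gibbs Measures.} Our use of a partition function in place of shattering is inspired by the hard-core container lemma of Campos and Samotij \cite{CS24}. Conditioning on a random number of coordinates to reduce correlations is the pinning technique of \cite{Mon08,RT12}. We also use a mutual information bound in the style of \cite{XR17}. We prove the forms of these tools that we need.

\section{Proofs from Section~\ref{sec:minimax}}\label{app:minimax}

Until Section~\ref{app:reduction} we work in the setting of Proposition~\ref{prop:lln}. Here $\tO$ hides powers of $L$ that depend only on $r$. We round all comparator losses up to multiples of $1/T$. This makes $\U$ finite, preserves the learners' guarantees, and changes the conclusion by at most $1/T\le\alpha$. The argument does not use the inclusion $\U\subset\D$.

\subsection{Martingale Inequalities}

\begin{lemma}\label{lem:mart}
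Let $\G\subset[0,1]^\Z$ be a fixed finite family.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-L}$, all $\phi\in\G$ satisfy $\ip\pb\phi\le2\ip\ph\phi+2(\log|\G|+L)/T$.
\item[(b)] Suppose that $B\ge L$ and $\log\cN(\G,s)\le B/s$ for all $s\in(0,1]$. For any $\gamma\in(0,1]$, with probability at least $1-Le^{-L}$, all $\phi\in\G$ satisfy
\[
\ip{\pb-\ph}\phi\le\gamma\ip\ph\phi+O\big(L^2B/(\gamma T)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $h$ and $\lambda>0$ with $\lambda\|h\|_\infty\le1/2$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, the exponentials of the partial sums of $\lambda\ip{p_t}h-\lambda h(z_t)-\lambda^2h(z_t)^2$ form a supermartingale. So with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:basic}
\ip{\pb-\ph}h\le\lambda\ip\ph{h^2}+x/(\lambda T).
\end{equation}
Part (a) follows with $\lambda=1/2$ and a union bound.

For (b), let $s_i=2^{-i}$ for $i\le\lceil\log_2T\rceil$. Put $\phi_0=0$ and $\phi_i=(\phi_i'-s_i)_+$, where $\phi_i'$ approximates $\phi$ in a minimal $s_i$-cover. Then $(\phi-2s_i)_+\le\phi_i\le\phi$. The increment $h_i=\phi_i-\phi_{i-1}$ therefore satisfies $|h_i|\le\min(\phi,4s_i)$, and it ranges over at most $e^{2B/s_i}$ functions. Apply \eqref{eq:basic} with $\lambda=\gamma/(4Ls_i)$ and $x=2B/s_i+L$ to get
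\[
\ip{\pb-\ph}{h_i}\le(\gamma/L)\ip\ph\phi+12LB/(\gamma T).
\]
Sum over $i$. What remains of $\phi$ is at most $2/T$ pointwise.
\end{proof}

\subsection{The Approximating Families}

The \emph{levels} are the numbers $\beta\in\{1,\frac12,\frac14,\dots\}$ with $\beta\ge\alpha$. There are at most $L$ of them. Let $C_1\ge1$ be an absolute constant to be fixed in Section~\ref{app:chain}, and let $\zeta=\alpha/(C_1L^2)$. At level $\beta$ put
\begin{gather*}
\ep=\frac\beta{C_1L^2},\qquad \kappa=2^{-10}\sqrt\beta,\qquad \tau=\frac\beta\kappa,\qquad \eta=\frac\ep\kappa,\qquad m=\lceil d\ep^{-r}\rceil,\\
M=128mL,\qquad R=\lceil L^2\beta/\ep^2\rceil,\qquad K=2RM,\qquad K'=\lceil\beta K/\ep\rceil .
\end{gather*}
Up to powers of $L$, the numbers $\kappa,\tau,\eta$ equal $\sqrt\beta$, and $K,K'$ equal $m/\beta$. For $C$ large, \eqref{eq:horizon} gives $m\le T$ and $\ep\ge\zeta\ge1/T$.

Let $\mathcal O_\beta$ be the set of the at most $N^m$ outputs of the learner with accuracy $\ep$. Define
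\[
\Phi=\min_\beta\min_{g\in\mathcal O_\beta}\ip\pb g .
\]
By Hoeffding's inequality, every convex combination of outputs is within $s$ in sup norm of an average of $\lceil L/s^2\rceil$ outputs. Let $\mathcal A_\beta$ consist of the averages of $\lceil L/\eta^2\rceil$ members of $\mathcal O_\beta$, minus a multiple of $\eta$ from $[0,4]$.

Next fix $w\in[0,1]^\Z$. Let $Y$ be a list of elements of $\Z\cup\{\star\}$, where $\star$ is a blank. Let $W$ be a list of \emph{marked points} $(x,a)\in\Z\times\{0,\frac1T,\dots,1\}$. Define the \emph{energy}
\begin{equation}\label{eq:energy}
H(Y,W)=\min_{u'\in\U}\Big\{\sum_{y\in Y,\ y\ne\star}(u'(y)-w(y))_++\sum_{(x,a)\in W}(u'(x)-a)_+\Big\}.
\end{equation}
Writing $Y+z$ for the list with $z$ appended, the \emph{marginal cost} is
\[
c_Y(z)=H(Y+z,W)-H(Y,W)\in[0,1-w(z)] .
\]
We only consider lists with $|Y|\le K$ and $|W|\le2K'+K$. An \emph{update} of $w$ at level $\beta$ is a function
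\[
w'=\max\{w+\min(c_Y,L\tau),\ \hat v\},\qquad \hat v\in\mathcal A_\beta .
\]
It satisfies $w\le w'\le1$. Let $\W_1=\{0\}$. Let $\W_{\beta/2}$ consist of all functions
\begin{equation}\label{eq:next}
\max\Big\{w,\ \min_{1\le i\le L}w_i'-\varsigma\Big\},
\end{equation}
where $w\in\W_\beta$, the $w_i'$ are updates of $w$ at level $\beta$, and $\varsigma\in\{0,\beta/4\}$. In particular $\W_{\beta/2}$ contains the updates themselves. None of these families depends on the process.

\begin{lemma}\label{lem:event}
If $C$ is large enough, then with probability at least $1-1/T$ the following hold for every level $\beta$ and every $w\in\W_\beta$.
\begin{enumerate}
\item[(a)] For every marginal cost $c_Y$, the function $\phi=1-e^{-c_Y/\tau}$ satisfies $\ip\pb\phi\le2\ip\ph\phi+\kappa$.
\item[(b)] Every $w'\in\W_{\beta/2}$ with $w'\ge w$ satisfies $\ip{\pb-\ph}{w'-w}\le(\zeta/\beta)\ip\ph{w'-w}+\zeta$.
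\end{enumerate}
\end{lemma}

\begin{proof}
Given $w$, an update is specified by $\tO(m/\beta)$ bits. Description lengths add over the levels, and earlier levels are cheaper. Hence $\W_{\beta/2}$ and the family of marginal costs both have log-cardinality $\tO(m/\beta)$. Part (a) follows from Lemma~\ref{lem:mart}(a), because \eqref{eq:horizon} makes $T$ exceed $m\beta^{-3/2}$ by a large power of $L$.

The functions $\min(c_Y,L\tau)$ are covered by zero at scales $s\ge L\tau$, and by themselves at smaller scales. Their entropy at scale $s$ is thus $\tO(m/(s\sqrt\beta))$. The entropy of $\mathcal A_\beta$ is $\tO(\min\{m/\beta,m/s^2\})$, which obeys the same bound. Perturbing all these ingredients by $s/L$, at every level, perturbs \eqref{eq:next} by at most $s$. So the differences $w'-w$ satisfy the hypothesis of Lemma~\ref{lem:mart}(b) with $B=\tO(m/\sqrt\beta)$. With $\gamma=\zeta/\beta$, the additive term there is
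\[
\tO\Big(\frac{m\sqrt\beta}{\zeta T}\Big)\le\tO\Big(\frac{d\,\alpha^{1/2-r}}{\alpha T}\Big),
\]
which is at most $\zeta$ by \eqref{eq:horizon}. A union bound over the levels completes the proof.
\end{proof}

\subsection{Constructing an Update from a Gibbs Measure}

The next lemma is the main step.

\begin{lemma}\label{lem:step}
Suppose that the event of Lemma~\ref{lem:event} holds. Let $u\in\U$ and $w\in\W_\beta$ satisfy $w\le u$ on $\supp\ph$ and $\ip\ph{u-w}\le\beta$. Let $\omega\ge\ph/2$ be a distribution on $\supp\ph$. Then some update $w'$ of $w$ satisfies
\[
\ip\pb{w'}-3\ip\omega{(w'-u)_+}\ge\Phi-O(L\ep),
\]
where the implied constant does not depend on $C_1$.
\end{lemma}

\begin{proof}
The measures $\pb$ and $\ph$ are fixed, and all randomness below is auxiliary. Every point $x$ of $W$ carries the mark $u(x)$, so that $H(\emptyset,W)=0$. Define
\[
\tilde c_Y(z)=H(Y,W+z)-H(Y,W),\qquad \phi_Y=1-e^{-c_Y/\tau},\qquad \chi_Y=1-e^{-\tilde c_Y/\tau}.
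\]
On $\supp\ph$ we have $c_Y\le\tilde c_Y+u-w$, and hence $\phi_Y\le\chi_Y+(u-w)/\tau$. Lemma~\ref{lem:event}(a) gives
\begin{equation}\label{eq:transfer}
\ip\pb{\phi_Y}\le2\ip\ph{\chi_Y}+3\kappa .
\end{equation}

\emph{Step 1: the free energy is small.}
Let $\rho=\frac{15}{16}\delta_\star+\frac1{16}\pb$ and
\[
F(k,W)=-\tau\log\E_{Y\sim\rho^k}e^{-H(Y,W)/\tau}.
\]
Given $W$, let $G_k$ be the exchangeable law with density $e^{(F(k,W)-H(Y,W))/\tau}$ with respect to $\rho^k$. Then
\begin{equation}\label{eq:markinc}
F(k,W+z)-F(k,W)=-\tau\log\big(1-\E_{G_k}\chi_Y(z)\big)\ge\tau\,\E_{G_k}\chi_Y(z).
\end{equation}
By \eqref{eq:transfer}, \eqref{eq:markinc} and $\tau\kappa=\beta$,
\begin{align*}
F(k+1,W)-F(k,W)&=-\tau\log\big(1-\tfrac1{16}\E_{G_k}\ip\pb{\phi_Y}\big)\le\tfrac\tau8\,\E_{G_k}\ip\pb{\phi_Y}\\
&\le\max_zF(k,W+z)-F(k,W)+\beta .
\end{align*}
So an entry of $Y$ can be traded for a marked point at cost $\beta$. Since $F(0,\cdot)=0$, induction gives $F(k,W)\le\beta k$ whenever $k\le K$ and $|W|+k\le2K'+K$. Using $H\ge0$ and $F=\E_{G_k}H+\tau\KL(G_k\|\rho^k)$, we conclude that
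\begin{equation}\label{eq:gibbs}
G_k\le e^{\kappa k}\rho^k,\qquad \E_{G_k}H(Y,W)\le\beta k .
\end{equation}

\emph{Step 2: pinning.}
Let $W$ consist of $n$ independent draws from $\omega$, with empirical measure $\hat\omega$. As $n$ goes from $K'$ to $2K'$, the mean of $F(K-1,W)$ increases by at most $\beta K$. Fix an $n\in[K',2K')$ at which the next increment is at most $\beta K/K'\le\ep$. Given $W$, draw $Y=(y_1,\dots,y_{K-1})$ from $G_{K-1}$. Unmarked expectations refer to this law. By \eqref{eq:markinc}, \eqref{eq:transfer} and $\ph\le2\omega$,
\begin{equation}\label{eq:small}
\E\ip\omega{\chi_Y}\le\ep/\tau,\qquad \E\ip\pb{\phi_Y}\le7\kappa .
\end{equation}

Independently draw $j$ uniformly from $\{0,M,\dots,(R-1)M\}$, and let $\Gamma=(j,W,y_1,\dots,y_j)$. Define the martingale $f_i=\E[\phi_Y\mid W,y_1,\dots,y_i]$, and put
\[
\kappa_\Gamma=\ip\pb{f_j},\qquad \Delta=\E\big[\ip\pb{|f_{j+M}-f_j|}\mid\Gamma\big].
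\]
We use $(a-b)^2/(a+b)\le2(a\log(a/b)-a+b)$ and telescope over the $R$ values of $j$. Since $f_i\le1$, Jensen's inequality and \eqref{eq:small} give
\[
\E\Big\langle\pb,\frac{(f_{j+M}-f_j)^2}{f_{j+M}+f_j}\Big\rangle\le\frac2R\,\E\ip\pb{f_0\log(1/f_0)}\lesssim\frac{\kappa L}R .
\]
By Cauchy--Schwarz and \eqref{eq:small} again,
\begin{equation}\label{eq:pin}
\E\Delta\lesssim\kappa\sqrt{L/R}\le\ep .
\end{equation}
The chain rule for relative entropy and \eqref{eq:gibbs} also give
\begin{equation}\label{eq:blockkl}
\E\KL\big(\mathrm{Law}(y_{j+1},\dots,y_{j+M}\mid\Gamma)\,\big\|\,\rho^M\big)\le\kappa K/R=2\kappa M .
\end{equation}

\emph{Step 3: running the learner.}
Fix $\Gamma$. Let $\Theta$ be the set of measures $0\le\theta\le\hat\omega$ of total mass at most $\kappa_\Gamma$, and fix $\theta\in\Theta$. In this step we draw a list $Y^+$ of length $K$ from $G_K$ given $\Gamma$, and write $Y$ for its first $K-1$ entries. Consider the measure
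\[
q=\theta+\frac1{K-j}\sum_{i>j,\ y_i\ne\star}\delta_{y_i}.
\]
Make $M$ independent trials. In each, a fair coin selects either a uniformly random entry $y_i$ with $i>j$, or an \emph{item} that equals $z$ with probability $\theta(z)$ and is blank otherwise. A trial thus returns $z$ with probability $q(z)/2$. Let $g\in\mathcal O_\beta$ be the learner's output on the first $m$ nonblank results, or on a fixed sample if there are fewer than $m$.

Call $Y^+$ \emph{sparse} if less than a $1/32$ fraction of its last $K-j\ge K/2$ entries are nonblank. By a Chernoff bound and \eqref{eq:gibbs}, this has $G_K$-probability at most $e^{\kappa K-K/256}\lesssim\ep$. If $Y^+$ is not sparse, there are $m$ nonblank results except with probability $e^{-L/4}\le\ep$. Given that they exist, they are independent samples from the normalization of $q$. Let $u^+$ attain the minimum in $H(Y^+,W)$. As $q$ has mass at most $2$, the learner's guarantee yields
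\begin{equation}\label{eq:learn}
\E_{\mathrm{trials}}\ip qg\le\ip q{u^+}+4\ep+2\cdot\one\{Y^+\text{ is sparse}\}.
\end{equation}
By \eqref{eq:energy}, the comparator $u^+$ satisfies
\[
u^+(y_i)\le w(y_i)+c_{Y^+\setminus i}(y_i)\quad\text{for }y_i\ne\star,\qquad \ip\theta{u^+-u}\le H(Y^+,W)/K' .
\]

The sum in $\ip qg$ evaluates $g$ at a uniformly random index $i>j$. This index is used in a trial with probability at most $M/(K-j)\le\ep$. The entries after $j$ are exchangeable given $\Gamma$. At an additive cost of $\ep$, we may therefore take the test index to be $K$ and relabel the distinct indices used in the trials as $j+1,j+2,\dots$. From now on $g$ denotes this relabeled output. It depends on the list only through $y_{j+1},\dots,y_{j+M}$. Now \eqref{eq:learn} gives
\begin{equation}\label{eq:loo}
\E_{G_K}\big[\one\{y_K\ne\star\}(g-w-c_Y)(y_K)+\ip\theta{g-u}\mid\Gamma\big]\le\xi_0 ,
\end{equation}
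where $\xi_0=5\ep+\E_{G_K}[2\cdot\one\{Y^+\text{ is sparse}\}+H(Y^+,W)/K'\mid\Gamma]$ does not depend on $\theta$. By \eqref{eq:gibbs}, $\E_{G_K}\xi_0\lesssim\ep$ for every $j$ and $W$.

Finally, $G_K(Y,y)$ is proportional to $G_{K-1}(Y)\rho(y)e^{-c_Y(y)/\tau}$, with $c_Y(\star)=0$. Given $\Gamma$, the normalizing factor is $\vartheta=1-\kappa_\Gamma/16\in[\frac{15}{16},1]$. Multiplying \eqref{eq:loo} by $16\vartheta$ returns us to the law of Step 2:
\begin{equation}\label{eq:cavity}
\E\Big[\ip\pb{(1-\phi_Y)(g-w-c_Y)}+\big(16-\ip\pb{\phi_Y}\big)\ip\theta{g-u}\ \Big|\ \Gamma\Big]\le\xi:=16\vartheta\xi_0 .
\end{equation}
The same change of measure gives $\E[\vartheta\xi_0\mid j,W]\le\E_{G_K}\xi_0$, so $\E\xi\lesssim\ep$.

\emph{Step 4: decoupling and minimax.}
Let $v_\theta=\E[g\mid\Gamma]$. For all $z,z'$, conditioning on $y_{j+1},\dots,y_{j+M}$ shows that
\[
\E\big[\phi_Y(z)(g-v_\theta)(z')\mid\Gamma\big]=\E\big[(f_{j+M}-f_j)(z)\,g(z')\mid\Gamma\big].
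\]
Replacing $g$ by $v_\theta$ in \eqref{eq:cavity} therefore costs at most $2\Delta$. So $v=v_\theta$ satisfies
\begin{equation}\label{eq:game}
\E\big[\ip\pb{(1-\phi_Y)(v-w-c_Y)}\mid\Gamma\big]+16\vartheta\ip\theta{v-u}\le\xi+2\Delta .
\end{equation}
The left side is affine in $v$ and in $\theta$, and $\{v_\theta:\theta\in\Theta\}$ is compact. By the minimax theorem, one convex combination $v$ of the $v_\theta$ satisfies \eqref{eq:game} for all $\theta\in\Theta$. By linear programming duality there is a $\lambda\in[0,1]$ with
\[
\max_{\theta\in\Theta}\ip\theta{v-u}=\lambda\kappa_\Gamma+\ip{\hat\omega}{(v-u-\lambda)_+}.
\]
Both $v$ and $\lambda$ are functions of $\Gamma$. Since $v$ is a mixture of outputs, $\Phi\le\ip\pb v$. Using $16\vartheta\ge15$, we obtain
\begin{equation}\label{eq:phi}
\Phi\le\E\big[\ip\pb{(1-\phi_Y)(w+c_Y)+\phi_Yv}\mid\Gamma\big]-15\lambda\kappa_\Gamma-15\ip{\hat\omega}{(v-u-\lambda)_+}+\xi+2\Delta .
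\end{equation}

\emph{Step 5: the update.}
Approximate $v$ to within $\eta$ by an average of outputs, and subtract a multiple of $\eta$ from $[\lambda+2\eta,\lambda+3\eta]$. This gives a $\hat v\in\mathcal A_\beta$ with $v-\lambda-4\eta\le\hat v\le v-\lambda-\eta$. Let $w'$ be the random update built from $c_Y$ and $\hat v$. Wherever $c_Y>L\tau$ we have $1-\phi_Y\le e^{-L}$. Therefore
\[
(1-\phi_Y)(w+c_Y)+\phi_Yv\le w'+(\lambda+4\eta)\phi_Y+e^{-L}.
\]
Insert this into \eqref{eq:phi} and take expectations. By \eqref{eq:pin} and $\eta\,\E\kappa_\Gamma\le7\ep$,
\begin{equation}\label{eq:almost}
\Phi\le\E\ip\pb{w'}-15\,\E\ip{\hat\omega}{(v-u-\lambda)_+}+O(\ep).
\end{equation}
On $\supp\ph$ we have $(w'-u)_+\le\min(\tilde c_Y,L\tau)+(v-u-\lambda-\eta)_+$. The first term is at most $2L\tau\chi_Y$, so by \eqref{eq:small} its expected $\omega$-mean is at most $2L\ep$. It remains to prove that
\begin{equation}\label{eq:gen}
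\E\ip\omega{(v-u-\lambda-\eta)_+}\le4\,\E\ip{\hat\omega}{(v-u-\lambda)_+}+O(\ep).
\end{equation}
Indeed, \eqref{eq:almost} and \eqref{eq:gen} give the lemma's inequality in expectation, and hence for some realization of $w'$.

\emph{Step 6: the outputs reveal little about $W$.}
Given $\Gamma$, the function $v$ is the mean of a random output $g$. It is generated by drawing $\theta$ from the mixture of Step 4, then a block $y_{j+1},\dots,y_{j+M}$ from $G_{K-1}$ given $\Gamma$, and then the trials. Given $j$, the coins and indices of the trials are independent of $\Gamma$, the block and the items. Each item is nonblank with probability at most $\E\kappa_\Gamma\le7\kappa$, so it has entropy $O(\kappa L)$. Together with \eqref{eq:blockkl}, this bounds the mutual information:
\[
I(\Gamma;g\mid j)\lesssim\kappa ML .
\]

Fix $s\in[\eta,1]$. Let $v_s$ be the average of $\lceil64L/s^2\rceil$ copies of $g$ that are independent given $\Gamma$. Round $\lambda$ to a multiple $\lambda_s$ of $s/8$, and let $S=\{v_s-u-\lambda_s>3s/4\}$. Except with probability $e^{-L}$ we have $\|v_s-v\|_\infty\le s/8$, and then
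\[
\{v-u-\lambda>s\}\subset S\subset\{v-u-\lambda>s/2\}.
\]
Information is subadditive over conditionally independent copies, and $j$ is independent of $W$. Hence $I(W;S)\lesssim\kappa ML^2/s^2+L$. For a fixed set $S'$ we have $\E\exp(n\omega(S')/2-n\hat\omega(S'))\le1$. The Donsker--Varadhan inequality thus gives $\E\omega(S)\le2\,\E\hat\omega(S)+2I(W;S)/n$, and so
\[
\E\,\omega\{v-u-\lambda>s\}\le2\,\E\,\hat\omega\{v-u-\lambda>s/2\}+O\Big(\frac{\kappa ML^2}{s^2K'}+\frac L{K'}+e^{-L}\Big).
\]
Integrate over $s\in[\eta,1]$. Since $\kappa/\eta=\kappa^2/\ep\le\beta/\ep$, the error terms contribute $O(ML^2/K+e^{-L})=O(\ep)$. This proves \eqref{eq:gen}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lln}}\label{app:chain}

Work on the event of Lemma~\ref{lem:event}, and let $u$ minimize $\ip\ph u$ over the rounded class. It suffices to show that $D:=\Phi-\ip\ph u-\alpha$ is at most $\alpha$. We may assume $D\ge0$.

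At each level we construct a $w\in\W_\beta$ such that
\[
w\le u\ \text{ on }\supp\ph,\qquad \ip\ph{u-w}\le\beta,\qquad \ip{\pb-\ph}w\le2\zeta\log_2(1/\beta)\le\alpha .
\]
At $\beta=1$ take $w=0$. Given $w$ and a distribution $\omega'$ on $\supp\ph$, apply Lemma~\ref{lem:step} with $\omega=(\ph+\omega')/2$. Put $x=\ip\ph{|w'-u|}$ and $y=\ip{\omega'}{(w'-u)_+}$. Then
\[
\ip\ph{w'-u}-3\ip\omega{(w'-u)_+}\le-x/2-y .
\]
Since $\ip\ph{w'-w}\le\beta+x$ and $\zeta/\beta\le1/4$, Lemma~\ref{lem:event}(b) gives $\ip{\pb-\ph}{w'}\le\alpha+2\zeta+x/4$. Combining these two bounds with Lemma~\ref{lem:step} yields $D+x/4+y\lesssim L\ep$. Hence
\begin{equation}\label{eq:xy}
\max(D,x,y)\le C_2L\ep
\end{equation}
for an absolute constant $C_2\ge1$ that does not depend on $C_1$. Set $C_1=8C_2$, so that the right side equals $\beta/(8L)$.

By Markov's inequality, $w'\le u+\beta/4$ on at least half of the mass of $\omega'$. Repeat the construction $L$ times. Each time, let $\omega'$ be uniform on the points of $\supp\ph$ at which no earlier update satisfies this inequality, or arbitrary if there are none. Since $|\supp\ph|\le T$, no such point remains at the end.

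Let $w^+$ be the function \eqref{eq:next} built from these updates with $\varsigma=\beta/4$. Then $w\le w^+\le u$ on $\supp\ph$, and
\[
\ip\ph{u-w^+}\le L\cdot\frac\beta{8L}+\frac\beta4\le\frac\beta2 .
\]
Lemma~\ref{lem:event}(b) gives $\ip{\pb-\ph}{w^+-w}\le2\zeta$. So $w^+$ has the required properties at level $\beta/2$. At the last level $\beta<2\alpha$, and \eqref{eq:xy} gives $D\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:reduction}

Applying the minimax theorem in each round, as in \cite{AABR09,RST11}, gives
\begin{equation}\label{eq:dual}
\V_T(\sigma)=\sup\ \E\Big[\sum_{t=1}^T\min_{g\in\D}\ip{p_t}g-T\inf_{u\in\U}\ip\ph u\Big],
\end{equation}
where the supremum is over processes whose conditional laws $p_t$ are $\sigma$-smooth. Fix such a process. We use a variant of the rejection sampling coupling of \cite{HRS21,BDGR22}.

Let $k=\lceil(T/\sigma)^5\rceil$. For each $t$ draw a block of $k$ independent points from $\mu$, each with an independent uniform variable in $[0,1]$. At time $t$, accept a point $z$ of block $t$ if its uniform variable is at most $\sigma p_t(z)/\mu(z)$. Let $q_t$ be uniform on the accepted points, or on the whole block if there are none, and draw $z_t\sim q_t$. Given the past, the accepted points are independent draws from $p_t$, and their number is binomial with mean $\sigma k$. Except with probability $O(1/T)$, every round accepts at least $\sigma k/2$ points. In particular, the law of $z_1,\dots,z_T$ is within $O(1/T)$ of the original one in total variation.

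Condition on all blocks and uniform variables. The selected indices form a process on a set of size $N=Tk$, with conditional laws $q_t$. The problem and its learners pull back to this index set, and $L\lesssim\log(2T/\sigma)$. Choose $\alpha$ to give equality in \eqref{eq:horizon}; the theorem is trivial if $\alpha>1$. By Proposition~\ref{prop:lln}, with probability at least $1-1/T$ there is an output $g$, trained on at most $T$ points of the blocks, with
\[
\frac1T\sum_{t=1}^T\ip{q_t}g\le\inf_{u\in\U}\ip\ph u+3\alpha .
\]

It remains to replace $q_t$ by $p_t$, and for this we drop the conditioning. Fix $t$, a learner and the indices of its training points. Condition on the past, on the other blocks, on the training points in block $t$, and on which points of block $t$ are accepted. Then $g$ and $p_t$ are fixed, and the other accepted points are independent draws from $p_t$. Apply Hoeffding's inequality and a union bound over the at most $TLN^T$ choices. Except with probability $O(1/T)$, all of them satisfy
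\[
|\ip{q_t-p_t}g|\lesssim\frac T{\sigma k}+\sqrt{\frac{TL}{\sigma k}}\lesssim\frac1T .
\]
Thus \eqref{eq:dual} is at most $3\alpha T+O(1)$, which is the claimed bound. \qed

\section{Proof of Proposition~\ref{prop:hedge}}\label{app:hedge}

Run exponential weights with rate $\lambda$ over the experts $A(S)$, with prior $S\sim\mu^m$. For every distribution $Q$ on $\Z^m$, the standard analysis \cite{CL06} gives
\[
\sum_tg_t(z_t)\le\E_{S\sim Q}\sum_tA(S)(z_t)+\frac{\KL(Q\|\mu^m)}\lambda+\frac{\lambda T}8 .
\]
Take $Q=\pb^m$, whose relative entropy is at most $m\log(1/\sigma)$. For fixed $S$, the martingale $X_S=\sum_t(A(S)(z_t)-\ip{p_t}{A(S)})$ satisfies $\E e^{\lambda X_S}\le e^{\lambda^2T/8}$. The Donsker--Varadhan and Jensen inequalities give
\[
\E\,\E_{S\sim Q}X_S\le\frac{m\log(1/\sigma)}\lambda+\frac{\lambda T}8 .
\]
Since $\pb$ is $\sigma$-smooth, $\E_{S\sim Q}\ip\pb{A(S)}\le\ip\pb u+\ep$. Also $\E\ip\pb u=\E\ip\ph u$ for fixed $u$. Adding these bounds and optimizing $\lambda$ proves the first claim. Optimizing $\ep$ proves the second. \qed

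\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Here we describe a loss vector $g$ by its \emph{gain} $h=1-2g\in[-1,1]^\Z$.

\begin{lemma}\label{lem:validate}
Let $r\ge2$ and $\gamma\in(0,1]$. Suppose that the zero gain is a decision and that all comparator gains are at most $\gamma$. Suppose that a learner with $\lceil\gamma^{-r}\rceil$ samples has expected gain at least $\gamma$ on every distribution in a family $\mathcal P$ on which some comparator has positive mean gain. Then the problem is $(d_0,r)$-learnable on $\mathcal P$ for an absolute constant $d_0$.
\end{lemma}

\begin{proof}
For $\ep\ge\gamma/2$, output zero. Otherwise run the learner, and use $O(\ep^{-2})$ fresh samples to choose between its output and zero. The expected gain is within $2\ep$ of the better of the two, and hence of every comparator. The total sample size is $O(\ep^{-r})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

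Let $\Lambda=\log^2T$, $k=\lceil T\Lambda\rceil$, $\gamma=(C_3T\Lambda^3)^{-1/(r+2)}$ and $m=\lceil\gamma^{-r}\rceil$, where $C_3$ is a large absolute constant. For large $T$ we have $m\le k$. Let $\mu$ be uniform on $\Z=\{\pm1\}^k$. The decisions are all gains with $\ip\mu h\le0$. For $b\in\mathbb R^k$ let $I_b=\{z:z\cdot b\ge\sqrt k\}$, and let $h_b$ equal $\gamma$ on $I_b$ and $-1$ elsewhere. This is a decision because $\mu(I_b)\le1/2$. The comparators are the $h_b$ with $\|b\|_2\le2\sqrt k$. Integrating Hoeffding's tail bound shows that
\begin{equation}\label{eq:subg}
\E_{z\sim\nu}|z\cdot e|\lesssim\|e\|_2\sqrt{\log(2B)}\qquad\text{for all }e\in\mathbb R^k\text{ and all distributions }\nu\le B\mu .
\end{equation}

\emph{The statistical learner.}
Let $p\le e^\Lambda\mu$ and $x=\E_{z\sim p}z$. By \eqref{eq:subg}, $\|x\|_2\lesssim\sqrt\Lambda$. If a comparator $h_b$ has positive mean gain, then $\theta=p(\Z\setminus I_b)<\gamma$. Applying \eqref{eq:subg} to $p$ conditioned on $\Z\setminus I_b$ gives, for large $T$,
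\[
x\cdot b\ge(1-\theta)\sqrt k-O\Big(\theta\sqrt{k(\Lambda+\log(2/\theta))}\Big)\ge\sqrt k/2 .
\]
Hence $\|x\|_2\ge1/4$.

Let $s$ be the sum of the $m$ training examples. The learner outputs $z\mapsto s\cdot z/(C_4\Lambda\sqrt{mk})$, clipped to $[-1,1]$. This function is odd, so it is a decision. By McDiarmid's inequality,
\[
\|s\|_2\le m\|x\|_2+O(\sqrt{mk\Lambda})\lesssim\sqrt{mk\Lambda}
\]
except with probability $e^{-\Lambda}$. Given $s$, a fresh $z\sim p$ has $|z\cdot s|\le2\sqrt\Lambda\|s\|_2$ except with probability $2e^{-\Lambda}$. For a suitable absolute constant $C_4$, clipping thus changes the expected gain by at most $3ke^{-\Lambda}\le\gamma$. Without clipping, the expected gain is $\sqrt{m/k}\,\|x\|_2^2/(C_4\Lambda)$, which is at least $2\gamma$ if $C_3$ is large. Lemma~\ref{lem:validate} applies.

\emph{The adversary.}
Draw $b$ from the standard Gaussian law, and let $\psi(y)=\min\{(y-1)_+,1\}$. For a fixed distribution $\nu\le B\mu$, consider
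\[
b\mapsto\E_{z\sim\nu}\,\psi(z\cdot b/\sqrt k).
\]
This function is at most $\nu(I_b)$, and its mean is an absolute constant $2c_0>0$. By \eqref{eq:subg} it is $O(\sqrt{\log(2B)/k})$-Lipschitz. Gaussian concentration gives
\begin{equation}\label{eq:hit}
\Pr\big(\nu(I_b)<c_0\big)\le\exp\big(-\Omega(k/\log(2B))\big).
\end{equation}

Fix an online learner. Let $h$ be its gain vector in round $t$, let $h_-=(-h)_+$, and let $a$ be a median of $h$ under $\mu$. Let $\nu_1$ be $\mu$ conditioned on $\{h\le a\}$. If $a\le\gamma/2$, put $\nu_2=\nu_1$. Otherwise $\ip\mu{h_-}\ge\ip\mu{h_+}\ge a/2$, and we let $\nu_2$ be proportional to $h_-\mu$. Both distributions have density at most $4/\gamma$. Call the round \emph{good} if $\nu_1(I_b),\nu_2(I_b)\ge c_0$. In a good round the adversary plays
\[
p_t\ \propto\ \one_{I_b}\Big(\one\{h\le a\}+\frac2{c_0}\one\{h<0\}\Big)\mu ,
\]
and otherwise it plays $\mu$. The normalizing constant is at least $c_0/2$, so $p_t$ is $\sigma_0$-smooth for an absolute constant $\sigma_0$.

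In every round $\ip{p_t}h\le\gamma/2$. This is immediate if the round is not good or if $a\le\gamma/2$. In the remaining case, the unnormalized gain is at most $a-(2/c_0)\,c_0\ip\mu{h_-}\le0$.

For each $b$, the law of the history is at most $\sigma_0^{-T}\mu^{t-1}$. Under $\mu^{t-1}$ the history is independent of $b$. By \eqref{eq:hit}, round $t$ therefore fails to be good with probability at most
\[
2\sigma_0^{-T}\exp\big(-\Omega(k/\log T)\big)\le T^{-2}.
\]
In good rounds $h_b$ gains $\gamma$. Averaged over $b$, its total gain exceeds the learner's by at least $\gamma T/2-o(1)$. Vectors with $\|b\|_2>2\sqrt k$ contribute $o(1)$ to this average. So some comparator forces expected regret at least $\gamma T/5$ in units of loss. Since $r\ge2$, we have $\gamma\gtrsim T^{-1/(r+2)}/\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:easy}}

Let $k=2T$, $\gamma=(64T)^{-1/(r+1)}$ and $m=\lceil\gamma^{-r}\rceil$. For large $T$ we have $\gamma\le1/8$ and $m\le4k$. Let $\mu$ be uniform on $\Z=\{1,\dots,k\}\times\{\pm1\}$. The decisions are the gains with $h(x,1)+h(x,-1)\le0$ for all $x$. For each $b\in\{\pm1\}^k$ there is a comparator that gains $\gamma$ on the points $(x,b_x)$ and $-1$ elsewhere.

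The statistical learner outputs $h(x,y)=y\hat y_x$, where $\hat y_x$ is the first label seen at $x$, or zero if there is none. If $x$ has mass $\pi_x$ and mean label $\bar y_x$, the expected gain is
\[
\sum_x\pi_x\bar y_x^2\big(1-(1-\pi_x)^m\big).
\]
If some comparator has positive mean gain, then $\sum_x\pi_x|\bar y_x|\ge3/4$, so $\sum_x\pi_x\bar y_x^2\ge9/16$. Points with $\pi_x<1/(4k)$ contribute at most $1/4$ to the last sum. The expected gain is thus at least $\frac5{16}\cdot\frac m{8k}\ge\gamma$, and Lemma~\ref{lem:validate} applies.

For the online game, draw $b$ uniformly. In each round reveal $(x,b_x)$ for a uniformly random unseen $x$. This adversary is $1/4$-smooth. The learner's expected gain is at most zero, and the comparator gains $\gamma T$. \qed

\end{document}
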